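\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Complete Energy Absorption with Gyroscopic Interconnections:\\ the Limits on Speed, Gain and Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At suitable resonances, two identical oscillators with gyroscopic coupling $n$ exchange all their energy in time $\pi/n$. We determine what becomes of this effect for an undamped linear structure with $m$ distinct natural frequencies, optimising over all linear time-invariant lossless state-space controllers that start at rest. Absorption is called complete if the structure is at rest at a common time $T$, whatever its initial displacement and velocity.

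With full actuation, complete absorption is possible exactly when $T\ge\sqrt3\,\pi/(2\omega_{\min})$. Suppose further that the controller has at most $2(m+k)$ states, with $0\le k\le m-2$, that its gain is at most $n$, and that a relative residual amplitude $\varepsilon\le1/2$ is tolerated. For almost every structure the least absorption time is then
\[
\max\bigl\{n^{-1},\,(n^2+\varepsilon)^{-1+1/(m-k)}\bigr\}^{1+o(1)}\qquad\text{as } n\to0 .
\]
Thus the beat time $1/n$ is generically out of reach for complete absorption when $m-k\ge3$.

Finally, $2m-1$ gyroscopically coupled oscillators can absorb completely through any single collocated actuator from which the structure is controllable. For almost every structure and actuator, no lossless controller of lower order can.
\end{abstract}

\section{Introduction}
A gyroscopic interconnection moves energy between subsystems without creating or destroying any, which makes it a basic tool of passivity-based control \cite{Ortega}. If all the energy of a vibrating host sits in the controller at a known instant, then opening the interconnection at that instant leaves the host at rest. A designer therefore needs to know how soon this can happen, how strong the coupling must be, and how large the controller must be.

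Juchem and Loccufier \cite{JL} analysed two identical oscillators with a constant coupling $n$. They showed that the impulse response of the host passes through the origin at a resonance $\tau:\sigma$ exactly when $\tau-\sigma\equiv2\pmod 4$. They estimated the exchange time as $\pi/n$, and proposed to design along a Pareto frontier between depth and speed. Their analysis covers one host mode and a one-parameter family of controllers. It leaves open which of the observed limits hold for every controller, and whether a host with several incommensurate modes can be emptied at all.

In this paper we answer these questions for hosts with any number $m$ of distinct frequencies and for all linear time-invariant lossless controllers. The main mechanism is the following. A host mode that splits into only two closed-loop modes must nearly satisfy the congruence of \cite{JL}, and the rest of the interconnection can retune it only to second order in the gain. A controller with $m+k$ oscillators leaves at least $m-k$ modes in this position. Their phases must align simultaneously, and the waiting time for such an alignment determines the Pareto frontier.

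Related ideas appear in several fields. Tuning a lossless absorber so that it holds all the energy at a known time, and then discarding that energy, is the virtual trap-door absorber of Bupp, Bernstein, Chellaboina and Haddad \cite{Bupp1,Bupp2}, who give designs for plants with one degree of freedom. Obtaining perfect transfer from a parity condition on the spectrum and an inverse eigenvalue problem is standard for spin chains \cite{Christandl,Kay}. There the whole chain is designed, whereas here the host is prescribed. The speed of state transfer between oscillators has been studied for particular constant couplings \cite{Xu} and, numerically, for modulated ones \cite{Jacobs}. We also use several classical tools: Foster's reactance theorem \cite{Foster}, duality for moment problems \cite{Karlin}, first-order averaging, and Diophantine transference \cite{Cassels,BGW}.

We prove four results. (i) Every complete absorber with $2m$ states and no feedthrough is a matrix version of the model of \cite{JL} (Theorem~\ref{thm:rigid}). (ii) A fully actuated host has an exact speed limit, independent of gain and order (Theorem~\ref{thm:speed}). (iii) At weak coupling, we find the exponents of the frontier between depth, speed, gain and order for almost every fully actuated host (Theorem~\ref{thm:pareto}). (iv) With a single actuator, $2m-1$ oscillators suffice for every controllable host and are necessary for almost every one (Theorem~\ref{thm:port}).

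\section{Model and Resonant Spectra}
\subsection{Canonical model}
In mass-normalised modal coordinates the host is
\[
\ddot q+W^2q=f,\qquad W=\diag(\omega_1,\dots,\omega_m),\qquad \omega_1>\dots>\omega_m>0 .
\]
A \emph{lossless controller of order $\nu$} is a system
\begin{equation}\label{eq:ctrl}
\dot\zeta=S\zeta+B\dot q,\qquad f=-B^\top\zeta-G\dot q,\qquad \zeta(0)=0\in\R^\nu,
\end{equation}
with real matrices $S=-S^\top$, $G=-G^\top$ and $B$. Its \emph{gain} is the spectral norm $n=\bigl\|\bigl[\begin{smallmatrix}G\\B\end{smallmatrix}\bigr]\bigr\|$. No bound is imposed on $S$. Until Section~\ref{sec:port} the host is fully actuated, meaning that $B$ and $G$ are otherwise unrestricted.

Our lower bounds concern the class \eqref{eq:ctrl}. All our constructions lie in the subclass of \emph{gyroscopic absorbers}
\begin{equation}\label{eq:gyro}
\ddot q+N^\top\dot z+W^2q=0,\qquad \ddot z-N\dot q+\Lambda^2z=0,
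\end{equation}
where $\Lambda$ is positive diagonal. Here $\zeta=(\Lambda z,\dot z)$ and $n=\|N\|$, and $\nu$ is twice the number of auxiliary oscillators. The model of \cite{JL} is the scalar case $W=\Lambda=1$.

In the coordinates $((Wq,\dot q),\zeta)$ the energy is half the squared Euclidean norm, and the closed loop has the skew-symmetric generator
\[
A=\begin{bmatrix}A_h&-\Gamma^\top\\ \Gamma&S\end{bmatrix},\qquad
A_h=\begin{bmatrix}0&W\\-W&-G\end{bmatrix},\qquad \Gamma=\begin{bmatrix}0&B\end{bmatrix}.
\]
We write $U=e^{TA}$, and $U_{hh}$ for its upper left $2m\times2m$ block. The unit displacement and velocity vectors of mode $j$ are denoted by $e_j$ and $v_j$, so that $Ae_j=-\omega_jv_j$.

\begin{definition}[Residual radius]
The \emph{residual radius} at time $T>0$ is $r(T)=\|U_{hh}\|$. Absorption is \emph{complete} at time $T$ if $r(T)=0$.
\end{definition}

Thus $r(T)^2$ is the worst-case fraction of the energy that remains in the host. Comparing $A$ with its block diagonal part by Duhamel's formula gives
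\begin{equation}\label{eq:trivial}
r(T)\ge1-nT .
\end{equation}

\begin{remark}
For exact absorption, asking for a common time loses nothing. Suppose that every projected host trajectory passes through the origin, at a time that may depend on the initial state. The analytic function $T\mapsto\det U_{hh}$ has only countably many zeros, and $\R^{2m}$ is not a countable union of proper subspaces. Hence $U_{hh}=0$ for some $T$.
\end{remark}

Throughout, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on the host, and on the quantities $\eta$ and $b$ where these occur.

\subsection{Resonant spectra}
We first show that the architecture of \cite{JL} is forced at the lowest possible order, in the absence of feedthrough.

\begin{theorem}[Minimal absorbers]\label{thm:rigid}
Complete absorption requires $\nu\ge2m$. A controller with $\nu=2m$ and $G=0$ absorbs completely at time $T$ if and only if, after an orthogonal change of $\zeta$, the closed loop is \eqref{eq:gyro} with $\Lambda=W$ and $N=N^\top$, and all roots of
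\[
P(\lambda)=\det(\lambda^2I-\lambda N-W^2)
\]
lie in $\frac{\pi}{2T}(1+4\Z)$.
\end{theorem}

\begin{proof}
If $U_{hh}=0$, the lower left block of the orthogonal matrix $U$ is an isometry, so $\nu\ge2m$. Let $\nu=2m$ and $G=0$. Choose the controller coordinates so that this block is $I$. Then $U=\bigl[\begin{smallmatrix}0&V\\I&0\end{smallmatrix}\bigr]$, and the first block column of $AU=UA$ gives
\[
-\Gamma^\top=V\Gamma,\qquad S=A_h .
\]
Since $\Gamma$ annihilates the displacement vectors, so does $\Gamma^\top$. Hence $\Gamma=\diag(0,N)$ for some $m\times m$ matrix $N$.

Put $R=\diag(I,-I,-I,I)$, with blocks of size $m$. Then $RAR=-A$, so $RUR=U^\top$. The lower left block of this identity reads $-I=V^\top$. Therefore $V=-I$ and $N=N^\top$.

With $u=q+\ii z$, the closed loop is now $\ddot u-\ii N\dot u+W^2u=0$, and $U$ is multiplication by $\ii$ on $(Wu,\dot u)\in\C^{2m}$. The generator of this complex system is skew-Hermitian, with eigenvalues $\ii\lambda$ where $P(\lambda)=0$. So $U=\ii I$ if and only if $e^{\ii\lambda T}=\ii$ for every root. Since $U=\ii I$ implies $U_{hh}=0$, both directions follow.
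\end{proof}

For $m=1$ this is the congruence $\tau-\sigma\equiv2\pmod4$. In particular, for each integer $l_j\ge1$, mode $j$ alone can be emptied by one oscillator, with gain $\pi/t_j$, at the time
\begin{equation}\label{eq:tj}
t_j=\frac{\pi}{\omega_j}\sqrt{l_j^2-\tfrac14}.
\end{equation}
For a generic host these times never coincide. Cross-coupling can nevertheless merge them, provided that they are correctly ordered.

\begin{proposition}[Merging resonances]\label{prop:merge}
Suppose that the times \eqref{eq:tj} satisfy $t_1\ge\dots\ge t_m$. Put
\[
T=(t_1\cdots t_m)^{1/m},\qquad \varrho=T^{-2}+(t_1-t_m)/T .
\]
If $\varrho\le c$, there is a symmetric tridiagonal $N$ with $\|N\|^2\le C\varrho$ such that \eqref{eq:gyro} with $\Lambda=W$ absorbs completely at time $T$.
\end{proposition}

\begin{proof}
Let $N$ have diagonal entries $a_1,\dots,a_m$ and off-diagonal entries $\sqrt{s_1},\dots,\sqrt{s_{m-1}}$. Then $P$ is a real polynomial in $(\lambda,a,s)$, and is thus also defined for negative $s_i$. At $(a,s)=0$ its roots $\pm\omega_j$ are simple. Nearby they continue to real roots $\alpha_j$ and $-\beta_j$, analytic in $(a,s)$. Define
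\[
F_i=\sum_{j\le i}\log\frac{\alpha_j\beta_j}{\omega_j^2}.
\]
The value of $P(0)$ shows that $F_m=0$. If $s_i=0$, then $P$ factorises, and the same argument gives $F_i=0$. Hence $F_i=s_ih_i(a,s)$ with $h_i$ analytic, for $i<m$.

When $s_i$ is the only nonzero parameter, the perturbed roots solve $(\lambda^2-\omega_i^2)(\lambda^2-\omega_{i+1}^2)=s_i\lambda^2$. This gives $h_i(0)=1/(\omega_i^2-\omega_{i+1}^2)>0$. When $s=0$, we have $\alpha_j-\beta_j=a_j$. Therefore
\[
(a,s)\longmapsto(\alpha-\beta,\,F_1,\dots,F_{m-1})
\]
has an invertible block triangular Jacobian at $0$. It is a local diffeomorphism, and near $0$ each $s_i$ has the sign of $F_i$.

Now prescribe
\[
\alpha_j=\frac\pi T\Bigl(l_j+\frac{(-1)^{l_j}}2\Bigr),\qquad
\beta_j=\frac\pi T\Bigl(l_j-\frac{(-1)^{l_j}}2\Bigr).
\]
For these values $|\alpha_j-\beta_j|=\pi/T$ and $F_i=2\sum_{j\le i}\log(t_j/T)$. Thus $F_m=0$, and the ordering of the $t_j$ gives $0\le F_i\le C\varrho$. The inverse map yields $a=O(\sqrt\varrho)$ and $0\le s_i\le C\varrho$, so $N$ is real and $\|N\|^2\le C\varrho$.

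Two positive numbers are determined by their difference and their product, so $P$ has exactly the prescribed roots. Both $\alpha_j$ and $-\beta_j$ lie in $\frac\pi{2T}(1+4\Z)$, and Theorem~\ref{thm:rigid} applies.
\end{proof}

\section{Subsystem Projection: the Residual Radius}
We now project onto the phase plane of one host mode. Fix $j$, and write $\omega=\omega_j$, $e=e_j$ and $v=v_j$. For any controller \eqref{eq:ctrl}, the spectral theorem gives
\begin{equation}\label{eq:y}
y(t):=\langle e,\exp(tA)e\rangle=\sum_iw_i\cos\Omega_it,\qquad w_i\ge0,
\end{equation}
where the $\Omega_i\ge0$ are the distinct closed-loop frequencies. We put $\theta_i=\Omega_iT$.

\begin{proposition}[Projected response]\label{prop:y}
The weights satisfy
\begin{equation}\label{eq:mom}
\sum w_i=1,\qquad\sum w_i\Omega_i^2=\omega^2,\qquad\sum w_i(\Omega_i^2-\omega^2)^2\le\omega^2n^2,
\end{equation}
and
\begin{equation}\label{eq:triple}
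|y(T)|\le r(T),\qquad|y'(T)|\le\omega\,r(T),\qquad|y''(T)|\le\omega^2r(T).
\end{equation}
Conversely, let $m=1$. Any $M$ distinct positive frequencies, with positive weights that satisfy the two equalities in \eqref{eq:mom}, are realised by a gyroscopic absorber with $M-1$ oscillators. For this absorber the third relation is an equality, and $r(T)=0$ if $y(T)=y'(T)=y''(T)=0$.
\end{proposition}

\begin{proof}
The three sums are $\|e\|^2$, $\|Ae\|^2$ and $\|(A^2+\omega^2)e\|^2=\omega^2\|Av-\omega e\|^2$. The last norm is that of the $j$th column of $\bigl[\begin{smallmatrix}G\\B\end{smallmatrix}\bigr]$. Moreover,
\[
y'(T)=\omega\langle v,Ue\rangle=-\omega\langle e,Uv\rangle,\qquad y''(T)=-\omega^2\langle v,Uv\rangle .
\]
This proves \eqref{eq:mom} and \eqref{eq:triple}, and also the last sentence of the statement.

For the realisation, an absorber with $N=(c_1,\dots,c_{M-1})^\top$ has impedance $Z(s)=\sum c_i^2s/(s^2+\Lambda_{ii}^2)$. The Laplace transform of $y$ obeys $1-s\hat y=\omega^2/(s^2+sZ+\omega^2)$. We therefore need
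\[
s+\frac{\omega^2}s+Z(s)=\omega^2\Bigl(\sum_i\frac{w_i\Omega_i^2s}{s^2+\Omega_i^2}\Bigr)^{-1}.
\]
By Foster's theorem \cite{Foster}, the right-hand side is an odd function with simple poles of positive residue at $0$, at $\infty$ and at $M-1$ conjugate pairs on the imaginary axis, and with no other poles. The two equalities in \eqref{eq:mom} make its terms at $0$ and $\infty$ equal to $\omega^2/s$ and $s$. The remainder has the required form $Z$.
\end{proof}

\subsection{Speed limit}
Complete absorption forces a triple zero of the positive definite function $y$. Such a zero cannot occur early.

\begin{theorem}[Speed limit]\label{thm:speed}
A fully actuated host admits a lossless controller that absorbs completely at time $T$ if and only if
\[
T\ge\frac{\sqrt3\,\pi}{2\,\omega_m}.
\]
Every such $T$ is attained by a gyroscopic absorber with at most two oscillators per mode and gain at most $9\pi/T$.
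\end{theorem}

\begin{proof}
\textit{1) A non-negative test function:} Consider the even function
\[
\Psi(\theta)=\theta^2-\frac{3\pi^2}4+\Bigl(\frac{5\pi}2-\frac{2\theta^2}\pi\Bigr)\cos\theta+\pi\theta\sin\theta .
\]
Substitution shows that $\Psi=\Psi'=0$ at $\pm\pi/2$ and $\pm3\pi/2$, and that $\Psi(0)=\pi(10-3\pi)/4>0$. Further,
\[
\frac\pi2\Psi'''(\theta)=\Bigl(6-\frac{\pi^2}4-\theta^2\Bigr)\sin\theta+\Bigl(6-\frac{\pi^2}2\Bigr)\theta\cos\theta .
\]
Since $\pi^2<12$ and $(\theta\cot\theta)'<0$, the quotient $\Psi'''/\sin\theta$ has negative derivative on $(0,\pi)$ and on $(\pi,2\pi)$. Also $\Psi'''(\pi)\ne0$, and the zero of $\Psi'''$ at $0$ is simple. Hence $\Psi'''$ has at most five zeros in $(-2\pi,2\pi)$, counted with multiplicity. By Rolle's theorem $\Psi$ has at most eight. The four double zeros account for all of them, so $\Psi\ge0$ on this interval.

For $|\theta|\ge2\pi$, put $X=\theta^2-5\pi^2/4\ge11\pi^2/4$. Then
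\[
\Bigl(\theta^2-\frac{3\pi^2}4\Bigr)^2-\Bigl(\frac{5\pi}2-\frac{2\theta^2}\pi\Bigr)^2-\pi^2\theta^2=\Bigl(1-\frac4{\pi^2}\Bigr)X^2-\pi^4>0,
\]
and the Cauchy--Schwarz inequality gives $\Psi(\theta)>0$.

\medskip
\textit{2) Necessity:} If $r(T)=0$, then by \eqref{eq:triple} the weighted sums of $\cos\theta_i$, $\theta_i\sin\theta_i$ and $\theta_i^2\cos\theta_i$ vanish. For every mode we obtain
\[
0\le\sum w_i\Psi(\theta_i)=\omega^2T^2-3\pi^2/4 .
\]

\textit{3) Sufficiency:} Treat each mode separately. For $l\ge1$, let $\rho_l$ be the probability measure with masses $(2l\pm1)/(4l)$ at $\theta=\pi(l\mp\frac12)$. It annihilates $\cos\theta$, $\theta\sin\theta$ and $\theta^2\cos\theta$, and its second moment is $\pi^2(l^2-\frac14)$.

If $\omega^2T^2\ge3\pi^2/4$, then for some $l$ a convex combination of $\rho_l$ and $\rho_{l+1}$ has second moment $\omega^2T^2$. This combination has at most three atoms, all within $2\pi$ of $\omega T$. Proposition~\ref{prop:y} realises it by a complete absorber with at most two oscillators, whose gain satisfies
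\[
n\le\frac1\omega\max_i|\Omega_i^2-\omega^2|\le\frac{2\pi}T\Bigl(2+\frac{2\pi}{\omega T}\Bigr)\le\frac{9\pi}T.\qedhere
\]
\end{proof}

For a single mode, the limit is attained by the resonant pair $(3,1)$ of \cite{JL}. No increase in gain or order improves on that design.

\subsection{Forced resonance}
The construction above spends two oscillators on each mode. With fewer, resonance cannot be avoided. Let $\Delta_d(T)$ denote the $d$th smallest of the $m$ numbers $\dist(\omega_jT,\pi\Z)$.

\begin{proposition}[Forced resonance]\label{prop:forced}
Let $0\le k\le m-1$ and $T\ge1$. Every lossless controller of order at most $2(m+k)$ satisfies
\[
\Delta_{m-k}(T)\le CT\bigl(n^2+r(T)\bigr).
\]
\end{proposition}

\begin{proof}
Put $E=n^2+r(T)$. Since $\Delta_{m-k}\le\pi/2$, we may assume that $TE$, and hence $E$, is below a small constant. Fix disjoint intervals $I_j\subset(0,\infty)$ of positive length, centred at the $\omega_j$.

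\medskip
\textit{1) Localisation:} Fix a mode $j$ and put $\delta_i=\Omega_i-\omega$. Then $\Omega_i^2-\omega^2=2\omega\delta_i+\delta_i^2$ and $|\Omega_i^2-\omega^2|\ge\omega|\delta_i|$. So \eqref{eq:mom} gives
\[
\sum w_i\delta_i^2\le n^2,\qquad\sum w_i\delta_i=O(n^2).
\]
By \eqref{eq:triple}, the weighted sums of $\cos\theta_i$, $(\Omega_i^2-\omega^2)\cos\theta_i$ and $\Omega_i\sin\theta_i$ are $O(E)$. It follows that $\sum w_i\delta_i\cos\theta_i=O(E)$. Since $\sum w_i|\delta_i|\le n$, it also follows that $\sum w_i\sin\theta_i=O(\sqrt E)$.

The frequencies outside $I_j$ contribute only $O(n^2)$ to $\sum w_i(1+|\delta_i|)$. Summing over $\Omega_i\in I_j$ alone, we therefore have
\begin{gather}
\sum w_i=1+O(E),\qquad\sum w_ie^{\ii\theta_i}=O(\sqrt E),\label{eq:loc1}\\
\sum w_i\delta_i=O(E),\qquad\sum w_i\cos\theta_i=O(E),\qquad\sum w_i\delta_i\cos\theta_i=O(E).\label{eq:loc2}
\end{gather}

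\textit{2) Counting:} By \eqref{eq:loc1}, each $I_j$ contains at least two closed-loop frequencies. There are at most $2m+k$ positive frequencies in total. Hence at least $m-k$ of the intervals contain exactly two.

\medskip
\textit{3) An interval with two frequencies:} Label them $1$ and $2$. By \eqref{eq:loc1},
\begin{equation}\label{eq:anti}
w_1,w_2=\tfrac12+O(\sqrt E),\qquad\dist(\theta_1-\theta_2,\,\pi+2\pi\Z)=O(\sqrt E).
\end{equation}
In particular $|\delta_1-\delta_2|\ge\pi/(2T)$ and $\delta_1,\delta_2=O(n)$. The first relation in \eqref{eq:loc2} now gives $\delta_1+\delta_2=O(E)$.

Subtracting $\delta_2$ times the second relation from the third gives $w_1(\delta_1-\delta_2)\cos\theta_1=O(E)$. Hence $\cos\theta_1=O(TE)$, and likewise $\cos\theta_2=O(TE)$. So there are odd integers $\tau,\sigma$ with
\[
\theta_1=\tau\pi/2+O(TE),\qquad\theta_2=\sigma\pi/2+O(TE).
\]
By \eqref{eq:anti}, $\tau-\sigma\equiv2\pmod4$, so $4$ divides $\tau+\sigma$. Finally,
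\[
\omega T=\tfrac12(\theta_1+\theta_2)-\tfrac T2(\delta_1+\delta_2)=\tfrac{\tau+\sigma}4\,\pi+O(TE).\qedhere
\]
\end{proof}

\section{Controller Design}
\subsection{The Pareto frontier}
Let $T_k(n,\varepsilon)$ be the infimum of the times $T$ at which some lossless controller, of order at most $2(m+k)$ and gain at most $n$, achieves $r(T)\le\varepsilon$. By Proposition~\ref{prop:forced}, this quantity involves the arithmetic of the frequency vector $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$.

\begin{definition}[Diophantine host]
The host is \emph{Diophantine} if for every $\eta>0$ there is $c>0$ such that
\begin{equation}\label{eq:dio}
|a^\top\boldsymbol\omega|\ge c\,\|a\|^{1-d-\eta}
\end{equation}
for all $1\le d\le m$ and all nonzero $a\in\Z^m$ with at most $d$ nonzero entries.
\end{definition}

Lebesgue-almost every host is Diophantine, by the Borel--Cantelli lemma. By Schmidt's theorem \cite{Schmidt}, so is every host whose frequencies are algebraic and linearly independent over $\mathbb Q$. We need two standard consequences of \eqref{eq:dio} (see \cite{Cassels,BGW}), and include their proofs.

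\begin{proposition}[Phase alignment]\label{prop:align}
Let the host be Diophantine, let $2\le d\le m$, and let $0<\eta<1/(d-1)$.
\begin{enumerate}
\item For all large $T$, we have $\Delta_d(T)\ge c\,T^{-1/(d-1)-\eta}$.
\item For all large $L$ and every $x\in\R^d$, there are $t\in[L,2L]$ and $l\in\Z^d$ with
\[
|t\omega_j-l_j-x_j|\le L^{-1/(d-1)+\eta}\qquad(1\le j\le d).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
1) Put $t=T/\pi$. There are $d$ frequencies, forming a vector $\omega'$, and $l\in\Z^d$ with $\|t\omega'-l\|_\infty\le\Delta_d(T)$. On $\{0,\dots,H\}^d$ the form $a^\top l$ takes $O(Ht)$ values. By the pigeonhole principle it vanishes at some integer vector $a\ne0$ with $\|a\|\le Ct^{1/(d-1)}$. Then $t|a^\top\omega'|\le C\|a\|\Delta_d(T)$, and \eqref{eq:dio} gives
\[
\Delta_d(T)\ge ct\|a\|^{-d-\eta}\ge c\,t^{-(1+\eta)/(d-1)}.
\]

2) Put $\delta=L^{-1/(d-1)+\eta}$ and $\omega'=(\omega_1,\dots,\omega_d)$. Take smooth functions $\chi_1,\chi_2\ge0$ of integral one, supported in the unit ball of $\R^d$ and in $[1,2]$ respectively. Poisson summation gives
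\[
\int\sum_{l\in\Z^d}\delta^{-d}\chi_1\Bigl(\frac{t\omega'-l-x}\delta\Bigr)\chi_2\Bigl(\frac tL\Bigr)\frac{dt}L
=\sum_{a\in\Z^d}\hat\chi_1(\delta a)\,\hat\chi_2(-La^\top\omega')\,e^{-2\pi\ii a^\top x}.
\]
The term $a=0$ equals $1$. Choose $s>d-1$ so close to $d-1$ that $\delta^{-s}/L$ is a negative power of $L$. For $a\neq0$ and every $K$, \eqref{eq:dio} gives $|\hat\chi_2(-La^\top\omega')|\le C_K(\|a\|^s/L)^K$. These terms thus sum to at most $C'_K\delta^{-d}(\delta^{-s}/L)^K$, which tends to $0$ if $K$ is large enough. The integral is therefore positive for large $L$, uniformly in $x$.
\end{proof}

\begin{theorem}[Pareto frontier]\label{thm:pareto}
Let the host be fully actuated, let $0\le k\le m-1$, and put $d=m-k$.
\begin{enumerate}
\item For every host and all large $T$, the infimum over lossless controllers of order at most $2(m+k)$ satisfies
\[
\inf\bigl(n^2+r(T)\bigr)\asymp\frac1{T^2}+\frac{\Delta_d(T)}T .
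\]
\item If the host is Diophantine and $d\ge2$, then as $n\to0$, uniformly in $\varepsilon\in[0,\frac12]$,
\[
T_k(n,\varepsilon)=\Theta^{1+o(1)},\qquad\Theta=\max\bigl\{n^{-1},\,(n^2+\varepsilon)^{-(d-1)/d}\bigr\}.
\]
In particular, $T_k(n,0)=n^{-2+2/d+o(1)}$.
\item For every host, all small $n$ and all $\varepsilon\in[0,\frac12]$,
\[
T_0(n,0)\le Cn^{-2},\qquad T_{m-1}(n,\varepsilon)\asymp n^{-1}.
\]
\end{enumerate}
All upper bounds are achieved by gyroscopic absorbers.
\end{theorem}

\begin{proof}
\textit{1) Fixed time:} The lower bound follows from \eqref{eq:trivial} and Proposition~\ref{prop:forced}.

For the upper bound, select $d$ modes with $\dist(\omega_jT,\pi\Z)\le\Delta_d(T)$. Empty each of the other $k$ modes exactly, using at most two oscillators, by Theorem~\ref{thm:speed}. Couple each selected mode, of frequency $\omega$, to one copy of itself with gain $\pi/T$. With $u=q_j+\ii z_j$, the generator on $(\omega u,\dot u)$ is
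\[
\frac{\ii\pi}{2T}I+Y,\qquad
Y=\begin{bmatrix}-\frac{\ii\pi}{2T}&\omega\\-\omega&\frac{\ii\pi}{2T}\end{bmatrix},\qquad
Y^2=-\Omega^2I,\qquad\Omega^2=\omega^2+\frac{\pi^2}{4T^2}.
\]
The flow at time $T$ is $\ii(I\cos\Omega T+\Omega^{-1}Y\sin\Omega T)$. Its real part is the host block, and equals
\[
\frac{\pi\sin\Omega T}{2\Omega T}\diag(1,-1).
\]
Since $\Omega T=\omega T+O(1/T)$, the whole design uses at most $d+2k=m+k$ oscillators and has
\begin{equation}\label{eq:approx}
\text{gain }O(1/T),\qquad r(T)=O\bigl(T^{-2}+\Delta_d(T)/T\bigr).
\end{equation}

\textit{2) Diophantine hosts:} Fix a small $\eta>0$. Any admissible time satisfies $T\ge1/(2n)$ by \eqref{eq:trivial}. Propositions~\ref{prop:forced} and~\ref{prop:align} then give
\[
T^{-d/(d-1)-\eta}\le C(n^2+\varepsilon).
\]
Together these yield $T\ge c\,\Theta^{1-\eta}$.

For the upper bound, let $L$ be large and put $\delta=L^{-1/(d-1)+\eta}$, so that $1/L=o(\delta)$. We give two designs with $T\asymp L$.

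For the first, take $x=0$ in Proposition~\ref{prop:align} and set $T=\pi t$. Then $\Delta_d(T)\le\pi\delta$. By \eqref{eq:approx}, the gain is $O(1/L)$ and the residual radius is $O(\delta/L)$.

For the second, apply Proposition~\ref{prop:align} with $\eta/2$ in place of $\eta$ and with $x_j=3j\delta\omega_j$. We obtain
\[
|l_j/\omega_j-t+3j\delta|\le\delta\qquad(1\le j\le d).
\]
The times \eqref{eq:tj} equal $\pi l_j/\omega_j+O(1/L)$. Hence $t_1>\dots>t_d$ and $t_1-t_d=O(\delta)$. Proposition~\ref{prop:merge}, applied to the first $d$ modes, empties them at a common time $T\asymp L$ with $d$ oscillators. Theorem~\ref{thm:speed} empties the other $k$ modes at the same time. This design has residual radius $0$ and squared gain $O(\delta/L)$.

Now choose the least $L$ with $L\ge C/n$ and $\delta/L\le(n^2+\varepsilon)/C$, where $C$ is large. Then $L=O(\Theta^{1+\eta})$. The first design is admissible if $\varepsilon\ge n^2$, and the second if $\varepsilon\le n^2$. Since $\eta$ is arbitrary and $\Theta\ge1/n\to\infty$, the claim follows.

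\medskip
\textit{3) Arbitrary hosts:} For each $j$, the times \eqref{eq:tj} form an unbounded sequence with bounded gaps. For any large $L$ we can thus choose $t_1\ge\dots\ge t_m$ in $[L,L+C]$. Proposition~\ref{prop:merge} gives squared gain $O(1/L)$, whence $T_0(n,0)\le Cn^{-2}$.

If $T$ is one of the times $t_1$, the construction in Theorem~\ref{thm:speed} needs only one oscillator for the first mode. This gives $T_{m-1}(n,0)\le C/n$. The matching lower bound is \eqref{eq:trivial}.
\end{proof}

For a Diophantine host with $m\ge2$, an absorber of minimal order thus needs time $n^{-2+2/m+o(1)}$, and each spare oscillator removes one mode from the alignment problem. Once the tolerance $\varepsilon$ is below $n^2$, exact absorption costs nothing more in the exponent.

\subsection{Funnelling through a single actuator}\label{sec:port}
Suppose now that the controller measures only $b^\top\dot q$ and applies its force along $b\in\R^m$. In \eqref{eq:ctrl} this means that $G=0$ and that every row of $B$ is a multiple of $b^\top$. We call such a controller \emph{single-port}. The host is controllable from $b$ exactly when all $b_j\ne0$.

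The modes can no longer be treated separately. We will instead perturb a weak-coupling limit, which must be shown to be nondegenerate. Let $\mathcal M_M$ be the $(2M-2)$-dimensional manifold of functions
\[
\phi(s)=\sum_{i=1}^Mw_ie^{\ii x_is},\qquad\phi(0)=1,\quad\phi'(0)=0,
\]
with positive weights $w_i$ and distinct real nodes $x_i$.

\begin{proposition}[Nondegenerate envelopes]\label{prop:env}
The map $\phi\mapsto\phi(1)$ from $\mathcal M_2$ to $\C$ is a local diffeomorphism at $\cos(\pi s/2)$.

For every $\gamma\in\R$, the map $\phi\mapsto(\phi(1),\phi'(1))$ from $\mathcal M_3$ to $\C^2$ takes the value $(0,\gamma)$ at a point where it is a local diffeomorphism. For $\gamma=0$, one such point is $\cos^2(\pi s/2)$.
\end{proposition}

\begin{proof}
The tangent space of $\mathcal M_2$ at $\cos xs$ is spanned by $s\sin xs$ and $\ii(\sin xs-xs\cos xs)$. For $x=\pi/2$, their values at $s=1$ are $1$ and $\ii$.

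The equation $x\cot(x/2)=-\gamma$ has arbitrarily large solutions. For a solution $x>|\gamma|$,
\[
\cos x=\frac{\gamma^2-x^2}{\gamma^2+x^2}<0,\qquad\sin x=\frac{-2\gamma x}{\gamma^2+x^2}.
\]
Hence $\phi(s)=(\cos xs-\cos x)/(1-\cos x)$ lies in $\mathcal M_3$, and $(\phi(1),\phi'(1))=(0,\gamma)$. The tangent space at $\phi$ is spanned by
\[
1-\cos xs,\qquad s\sin xs,\qquad\ii s(\cos xs-1),\qquad\ii(\sin xs-xs).
\]
Taking the value and the derivative at $s=1$ gives one $2\times2$ block for the real pair and one for the imaginary pair. The first has determinant $(1-\cos x)(\sin x-x)\ne0$. The second has determinant
\[
x(1-\cos x)^2-(x-\sin x)(1-\cos x+x\sin x)
=\frac{x(1-\cos x)}{x^2+\gamma^2}\bigl[(1+\gamma)(x^2+\gamma^2)-2\gamma\bigr].
\]
For each $\gamma$, the bracket vanishes for at most one $x>0$. It does not vanish for $\gamma=0$ and $x=\pi$.
\end{proof}

\begin{theorem}[Single actuator]\label{thm:port}
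Let all $b_j\ne0$.
\begin{enumerate}
\item For every sufficiently large $T$, a single-port gyroscopic absorber with $2m$ oscillators absorbs completely at time $T$. The two oscillators assigned to mode $j$ have frequencies $\omega_j\pm\pi/(\sqrt2\,T)+O(T^{-2})$, and their rows of $N$ are $\bigl(\pi/(b_jT)+O(T^{-2})\bigr)b^\top$.
\item For an unbounded set of times $T$, $2m-1$ oscillators suffice, with gain $O(1/T)$.
\item For Lebesgue-almost every $(\boldsymbol\omega,b)$, no single-port lossless controller of order $\nu<2(2m-1)$ absorbs completely, at any gain and at any time.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\hat b=\sum b_jv_j$ and $\psi_j=(e_j+\ii v_j)/\sqrt2$, so that $A_h\psi_j=\ii\omega_j\psi_j$. Inner products are conjugate-linear in the first argument.

\medskip
\textit{1) Reduction to diagonal entries:} We claim that $U_{hh}=0$ as soon as, for some real $D$,
\begin{equation}\label{eq:diag}
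\langle\psi_j,U\psi_j\rangle=0,\qquad\langle\psi_j,AU\psi_j\rangle=Db_j^2\qquad(1\le j\le m).
\end{equation}
Every row of $\Gamma$ is a multiple of $\hat b^\top$. The host block of $AU=UA$ therefore reads
\[
(AU)_{hh}=A_hU_{hh}+\hat b\,\alpha^\top=U_{hh}A_h+\beta\,\hat b^\top
\]
for some real vectors $\alpha,\beta$. Since $|\langle\psi_j,\hat b\rangle|^2=b_j^2/2\ne0$, condition \eqref{eq:diag} makes the real vectors $\alpha-2D\hat b$ and $\beta-2D\hat b$ orthogonal to every $\psi_j$. Hence both vanish, and $U_{hh}$ commutes with $A_h$. The spectrum of $A_h$ is simple, so $U_{hh}$ is diagonal in the basis $\psi_j,\bar\psi_j$. Its diagonal is zero, which proves the claim.

\medskip
\textit{2) Weak-coupling limit:} For each mode take $\phi_j$ in $\mathcal M_2$ or $\mathcal M_3$. The partial fraction expansion
\[
\Bigl(\sum_i\frac{w_i}{x-x_i}\Bigr)^{-1}=x-\sum_i\frac{g_{ji}^2}{x-\kappa_{ji}}
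\]
defines one or two pairs $g_{ji}>0$, $\kappa_{ji}\in\R$, which depend smoothly on $\phi_j$. By the Schur complement formula,
\[
\phi_j(s)=(e^{\ii sH_j})_{11},\qquad H_j=\begin{bmatrix}0&g_j^\top\\g_j&\diag\kappa_j\end{bmatrix}.
\]
For each pair, install an oscillator with frequency $\omega_j+\kappa_{ji}/T$ and with row $2g_{ji}b^\top/(b_jT)$ in $N$. Then $A=A_0+A_1/T$, where $A_0$ and $A_1$ are skew-symmetric and independent of $T$.

The $\ii\omega_j$-eigenspace of $A_0$ is spanned by $\psi_j$ and the analogous vectors $\psi_{ji}$ of these oscillators. In the basis $\psi_j,-\ii\psi_{ji}$, the compression of $A_1$ to this space is $\ii H_j$.

Let $\bar A_1$ be the block diagonal part of $A_1$ with respect to the eigenspaces of $A_0$, and solve $A_0X-XA_0=\bar A_1-A_1$ block by block. Then
\[
A(I+X/T)=(I+X/T)(A_0+\bar A_1/T)+O(T^{-2}).
\]
Both $A$ and $A_0+\bar A_1/T$ generate unitary groups. Duhamel's formula thus gives $U=e^{TA_0}e^{\bar A_1}+O(1/T)$. Consequently, locally uniformly in the $\phi_j$,
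\begin{equation}\label{eq:avg}
\langle\psi_j,U\psi_j\rangle=e^{\ii\omega_jT}\phi_j(1)+O(1/T),\qquad
\langle\psi_j,A_1U\psi_j\rangle=e^{\ii\omega_jT}\phi_j'(1)+O(1/T).
\end{equation}
When the first of these inner products vanishes, the second equals $T\langle\psi_j,AU\psi_j\rangle$.

\medskip
\textit{3) Exact solutions:} Suppose that $\Phi$ is a local diffeomorphism with $\Phi(p_*)=0$, and that $\mathcal E$ is continuous and uniformly small near $p_*$. Brouwer's theorem, applied to $p\mapsto\Phi^{-1}(-\mathcal E(p))$, gives a zero of $\Phi+\mathcal E$ within $O(\sup\|\mathcal E\|)$ of $p_*$.

For statement 1, multiply \eqref{eq:avg} by $e^{-\ii\omega_jT}$. Apply this observation to $\Phi=(\phi_j(1),\phi_j'(1))_j$ at $\phi_j=\cos^2(\pi s/2)$, as Proposition~\ref{prop:env} allows. We obtain \eqref{eq:diag} with $D=0$. At the base point $\kappa_{ji}=\pm\pi/\sqrt2$ and $g_{ji}=\pi/2$, and the correction is $O(1/T)$. This gives the stated parameters.

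For statement 2, Dirichlet's theorem provides times $\bar T\to\infty$ along which $e^{\ii\omega_j\bar T}\to1$ for all $j$. Put $T=\bar T+h$. Take as unknowns $\phi_1\in\mathcal M_2$, $\phi_2,\dots,\phi_m\in\mathcal M_3$, and the two real numbers $h$ and $D'=TD$. By \eqref{eq:avg}, the equations \eqref{eq:diag} are equivalent to a continuous, locally uniformly small perturbation of
\[
\phi_j(1)=0,\qquad e^{\ii\omega_jh}\phi_j'(1)-D'b_j^2=0\qquad(1\le j\le m).
\]
This system is solved by $\phi_1=\cos(\pi s/2)$, $h=0$ and $D'=-\pi/(2b_1^2)$, together with the points $\phi_j$ of Proposition~\ref{prop:env} for $\gamma=D'b_j^2$.

Its Jacobian is block triangular in the variables $\phi_1$, $(h,D')$, $\phi_2,\dots,\phi_m$. The block of $(h,D')$ has the columns $-\ii\pi\omega_1/2$ and $-b_1^2$, which are independent over $\R$. The other diagonal blocks are invertible by Proposition~\ref{prop:env}. So \eqref{eq:diag} has a nearby solution for all large $\bar T$ in the sequence, and it uses $2m-1$ oscillators.

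\medskip
\textit{4) Necessity:} Let $\xi=\sum\xi_je_j$ be the unit vector with
\[
\xi_j\propto\Bigl(b_j\omega_j\prod_{i\ne j}(\omega_j^2-\omega_i^2)\Bigr)^{-1}.
\]
Then $\hat b^\top A_h^p\xi=0$ for $0\le p\le2m-2$. For even $p$ this holds because $A_h^p\xi$ is a pure displacement, and for odd $p$ it is the Lagrange interpolation identity. Hence $A^p\xi=A_h^p\xi$ is a host state for all $p\le2m-1$, whatever the single-port controller.

Suppose that absorption is complete at time $T$, with $\nu\le4m-3$. Write
\[
\langle\xi,e^{tA}\xi\rangle=\sum_{i=1}^Mw_ie^{\ii\theta_it/T},
\]
where the $\theta_i$ are distinct and real, $w_i>0$, $\sum w_i=1$, and $M\le2m+\nu\le6m-3$. These data are symmetric under $\theta\mapsto-\theta$. The values of $\|A^p\xi\|^2$ give
\begin{equation}\label{eq:mu}
\mu_p:=\sum_{j=1}^m\xi_j^2\omega_j^{2p}=T^{-2p}\sum_{i=1}^Mw_i\theta_i^{2p}\qquad(1\le p\le2m-1).
\end{equation}
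Also $\langle A^p\xi,UA^{p'}\xi\rangle=0$ for $p,p'\le2m-1$. This gives $\sum w_ie^{\ii\theta_i}\theta_i^p=0$ for $0\le p\le4m-2$. Expanding at $s=\infty$, we find
\[
\sum_i\frac{w_ie^{\ii\theta_i}}{s-\ii\theta_i}=\frac{Q(s)}{\prod_i(s-\ii\theta_i)}
\]
with a nonzero real polynomial $Q$ of degree at most $M-4m$. In particular $M\ge4m$. Comparing residues shows that
\begin{equation}\label{eq:Q}
\operatorname{Im}\bigl(\ii^{1-M}e^{-\ii\theta_i}Q(\ii\theta_i)\bigr)=0,\qquad
w_i\propto\frac{|Q(\ii\theta_i)|}{\prod_{i'\ne i}|\theta_i-\theta_{i'}|}.
\end{equation}

Rescale $Q$ so that its coefficient vector lies on the unit sphere of dimension $M-4m$. For fixed $Q$, the first equation in \eqref{eq:Q} confines each $\theta_i$ to the zeros of a nonzero analytic function. The pairs $(Q,\theta)$ that satisfy it thus form a real analytic set with countable fibres over the sphere. A real analytic set is a countable union of analytic manifolds \cite{BM}. By the rank theorem, these manifolds have dimension at most $M-4m$.

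Where the $\theta_i$ are distinct and $Q(\ii\theta_i)\ne0$, equations \eqref{eq:mu} and \eqref{eq:Q} express $\mu$ as a smooth function of $(Q,\theta,T)$. There are at most $M-4m+1\le2m-2$ parameters. Taking the union over $M$, we see that $\mu$ lies in a null subset of $\R^{2m-1}$ that does not depend on the host.

Finally, $(\boldsymbol\omega,b)\mapsto(\boldsymbol\omega,\xi_1^2,\dots,\xi_m^2)$ is a submersion onto the product of the set of ordered frequencies and the open simplex. The map from this product to $\mu$ is a local diffeomorphism, by the confluent Vandermonde determinant. The preimage of a null set under a submersion is null, which proves statement 3.
\end{proof}

\section{Examples}
\subsection{Case A -- Two modes, one resonance}
Let $m=2$, and scale time so that $\omega_1^2\omega_2^2=105$. Put
\[
\Sigma=\omega_1^2+\omega_2^2,\qquad a=\frac{76-2\Sigma}{\omega_1^2-\omega_2^2},\qquad
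s=38-\Sigma-a^2=\frac{(38-\Sigma)(\Sigma-22)(\Sigma+26)}{\Sigma^2-420}.
\]
For $22\le\Sigma\le38$, the matrix
\[
N=\begin{bmatrix}-2+a&\sqrt s\\ \sqrt s&-2-a\end{bmatrix}
\]
is real, and expansion gives $P(\lambda)=(\lambda-1)(\lambda+3)(\lambda-5)(\lambda+7)$. By Theorem~\ref{thm:rigid}, absorption is complete at $T=\pi/2$. This one closed-loop resonance serves every fully actuated two-mode host with $15/7\le\omega_1^2/\omega_2^2\le35/3$, whether or not its frequencies are commensurate.

\subsection{Case B -- Three modes, weak coupling}
The host $W^2=\diag(3,2,1)$ is Diophantine, by Schmidt's theorem. No lossless controller empties it before $T=\sqrt3\,\pi/2$. With full actuation and gain $n\to0$, the least time for complete absorption is $n^{-4/3+o(1)}$ with three oscillators, $n^{-1+o(1)}$ with four, and of order $n^{-1}$ with five. Three oscillators reach the time scale $n^{-1+o(1)}$ only if a residual radius of at least $n^{3/2+o(1)}$ is accepted. Five oscillators also suffice for complete absorption through the single actuator $b=(1,1,1)^\top$.

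\section{Conclusions}
For undamped hosts with distinct frequencies, we have determined how the speed of absorption by a time-invariant lossless controller depends on depth, gain and order. With full actuation, the fastest complete absorption takes time $\sqrt3\,\pi/(2\omega_{\min})$. At weak coupling, the congruence $\tau-\sigma\equiv2\pmod4$ constrains every mode that lacks a spare oscillator. For Diophantine hosts and $k\le m-2$, this produces the exponent $2-2/(m-k)$. Through a single actuator, the generic minimal number of oscillators is $2m-1$.

The lower bounds concern controllers that start at rest and must handle both displacement and velocity disturbances at a common time. We make no claim about time-varying controllers, about purely impulsive disturbances, or about the containment problem of \cite{JL}.

\end{document}
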